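\documentclass[aps,onecolumn,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks]{hyperref}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\av}{avg}
\newcommand{\E}{\mathbb E}
\newcommand{\Ntot}{N_{\rm tot}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\vl}{{\vec\lambda}}

\begin{document}

\title{Purity Measurement of Any $N$-qubit State from $1.53^N$ Copies with Feed-forward Bloch Rotations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The purity of a many-qubit state can be measured without entangling gates, by rotating and reading out individual qubits. Known worst-case guarantees for such protocols call for roughly $2^N$ copies of an $N$-qubit state, while arbitrary single-copy measurements need only $2^{N/2}$. Here, we let the rotation of a qubit depend on the outcomes of qubits read before it. We show that with a constant number of such rounds per copy, $\Ntot=2^{(\log_6 3+\eta)N}$ copies determine the purity of every state to exponentially small error, for any fixed $\eta>0$ and large $N$. In particular, $1.53^N$ copies suffice. The protocol measures coherences only between nearby outcome strings and recovers their average over all pairs by analytic continuation. Its small bias is essential: every unbiased estimator built on these measurements has worst-case variance at least $(5/2)^N/\Ntot^2$, and so needs of order $1.58^N$ copies to reach constant variance.
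\end{abstract}

\maketitle

\section{Introduction}

The purity $\mu=\Tr\rho^2$ quantifies the decoherence of a quantum device and, for a subsystem, its entanglement with the rest. Experiments usually obtain it from random single-qubit rotations followed by readout \cite{Brydges,Elben}. This avoids entangling gates, but the number of copies $\Ntot$ grows exponentially with the number of qubits $N$. The best possible base of this exponential is not known.

Yanay and Tahan \cite{YT} analyzed a protocol with one pulse per qubit. They found a total variance $5^N/\Ntot$ for tomography, and estimated the variance of the purity as $7^N/\Ntot^2$, so that $\Ntot\sim2.65^N$. The tomography rate has since been shown to be nearly optimal for single-qubit measurements \cite{ADLYtom}, while the purity rate has been lowered. Huang, Wang and Xu \cite{HWX} proved worst-case bounds of $O(5.25^{N/2})$ copies for random Pauli axes and $O(2^N)$ for Haar-random axes, with a further refinement of the latter for the same unbiased estimator. The Frobenius distance estimator of Grewal \emph{et al.} \cite{Grewal} also gives $2^N$, up to polynomial factors. Other work treats very high precision \cite{ADLYmix,ADLYfid}, or tailors the random axes to the state \cite{Rath,Niu}. Any protocol that measures one copy at a time needs $\Omega(2^{N/2})$ copies \cite{CCHL}, and global random unitaries attain this \cite{ALL}.

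Here, we keep one pulse and one readout per qubit and add classical feed-forward: the qubits of a copy are read in several rounds, with axes that depend on earlier outcomes. Our main result is the following, where $\alpha=\log_63=0.6131\ldots$ and $2^\alpha=1.5295\ldots$

\medskip\noindent\textbf{Theorem.} \emph{For every $\eta>0$ there are constants $K$, $N_0$ and $c>0$ with the following property. For $N\ge N_0$, there is a protocol that reads each copy in at most $K+1$ rounds of single-qubit measurements and, for every $N$-qubit state $\rho$, returns an estimate $\tilde\mu$ with}
\begin{equation}
\Ntot\le2^{(\alpha+\eta)N},\qquad \E(\tilde\mu-\mu)^2\le2^{-cN}.
\label{eq:main}
\end{equation}

Table~\ref{tab:rates} compares this with earlier rates. We also show that no unbiased estimator can achieve it, with or without feed-forward. This covers any refinement of the variance bounds in Refs.~\cite{YT,HWX}.

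\begin{table}[htbp]
\centering
\begin{tabular}{lc}
\hline\hline
Method & Base of $\Ntot$\\
\hline
Single-pulse Fourier protocol (amortized estimate) \cite{YT} & $2.65$\\
Random Pauli axes, repeated shots \cite{HWX} & $2.29$\\
Haar-random axes (main bound) \cite{HWX}; Frobenius distance estimator \cite{Grewal} & $2$\\
Lower bound for unbiased estimators, Sec.~\ref{sec:unbiased} & $1.58$\\
Feed-forward rotations, Eq.~\eqref{eq:main} & $\mathbf{1.53}$\\
Lower bound for all single-copy measurements \cite{CCHL} & $1.41$\\
\hline\hline
\end{tabular}
\caption{Growth of the number of copies needed to estimate the purity at fixed additive accuracy.}
\label{tab:rates}
\end{table}

Several ingredients come from other settings. Coherences between nearby strings were used for state certification in Ref.~\cite{HPS}. Choosing an axis that is balanced for two states at once is the device of Gupta, He and O'Donnell \cite{GHO}, related to Ref.~\cite{Walgate}; in those works the states are known. We also use Marton's sequential coupling \cite{Marton}, the Fourier expansion of noise stability \cite{ODonnell}, and complex-analytic extrapolation of the kind familiar from population recovery \cite{MS}. Our control of the outcome biases combines conditioning in random order \cite{RT,BH} with online-to-batch averaging \cite{CCG}.

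In Sec.~\ref{sec:pairs} we express the purity through pairs of strongly correlated outcomes. In Sec.~\ref{sec:axes} we choose the rotations so that these outcomes nearly coincide, and in Sec.~\ref{sec:purity} we construct the estimator and prove Eq.~\eqref{eq:main}. Section~\ref{sec:unbiased} gives the bound for unbiased estimators.

\section{Purity via Pairs of Outcomes}\label{sec:pairs}

Reading a qubit along a unit vector $e$ means measuring $e\cdot\vec\sigma$, with outcome $\pm1$. This takes one rotation about an axis in the X-Y plane, followed by a Z readout. Copies are measured one after another, and each qubit is read at most once. An axis may depend on earlier copies and on earlier rounds of the same copy.

The simplest estimator \cite{Elben} reads two copies of an $m$-qubit system along the same uniformly random Pauli axes and evaluates
\begin{equation}
f(s,s')=\prod_{q=1}^m\frac{1+3s_qs'_q}{2}
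\end{equation}
on the outcomes. The swap $F$ of two qubits satisfies $\sum_{e={\rm x,y,z}}\sigma^e\otimes\sigma^e=2F-1$. Averaging over the axes therefore gives
\begin{equation}
\E\sum_{s,s'}f(s,s')\ket{s,s'}\bra{s,s'}=F^{\otimes m},\qquad
\E\sum_{s,s'}f(s,s')^2\ket{s,s'}\bra{s,s'}=(2+F)^{\otimes m}\le3^m .
\label{eq:swap}
\end{equation}
Used on all qubits, this estimator needs of order $3^N$ pairs of copies. We will instead read $k$ qubits first, sorting the copies into about $2^k$ bins, and apply $f$ to the other $m=N-k$ qubits of one pair from each bin. The noise averages out once $2^k\gg3^m$, which is the origin of $\alpha$. The difficulty is that sorting destroys the coherence between bins, and the purity depends on that coherence.

We fix the parameters now. We may assume $\eta\le1/10$. Choose an integer $K\ge484$ so large that
\begin{equation}
\delta=K^{-1/2},\qquad\gamma=11\delta\le\tfrac12
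\end{equation}
satisfy $H_2(\gamma)+\gamma\le\eta/22$, where $H_2$ is the binary entropy. Set
\begin{equation}
\ell=\lceil(\alpha+\eta/2)N/K\rceil,\qquad k=K\ell,\qquad m=N-k,\qquad R=2^{[H_2(\gamma)+\gamma]k}.
\end{equation}
Throughout, $N$ is large in terms of $\eta$, and all constants depend on $\eta$ only. Then $m\ge\ell$, and since $2^k/3^m=6^k/3^N\ge6^{\eta N/2}$,
\begin{equation}
R^{22}\le2^{\eta N}\le2^k/3^m.
\label{eq:R}
\end{equation}

\subsection{Histories}

Order the qubits as $q_1,\dots,q_N$. \emph{Stage} $j=1,\dots,K$ consists of the positions $I_j=\{(j-1)\ell+1,\dots,j\ell\}$. The last $m$ qubits form the \emph{tail} $B$.

A \emph{history} of depth $j$ is a pair $h=(x,y)$ of strings in $\{\pm1\}^{j\ell}$, and $h_i$ denotes its truncation to depth $i$. Each history $h$ of depth $j<K$ assigns an axis $e_{h,q}$ to every unused qubit $q\notin\{q_1,\dots,q_{j\ell}\}$. Position $t\in I_j$ uses the axis $e_{h_{j-1},q_t}$, for both $x_t$ and $y_t$. In this section the order and the axes are arbitrary and fixed.

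Let $\ket x$ and $\ket y$ be the product eigenvectors for the axes of $h$, and define
\begin{equation}
\Pi_h=\ket x\bra x\otimes1,\qquad p_h=\Tr\rho\Pi_h,\qquad\tau_h=\rho^{1/2}\Pi_h\rho^{1/2}/p_h.
\end{equation}
A prime denotes the same quantity with $y$ in place of $x$. The block $X_h=\bra x\rho\ket y$ is an operator on the unused qubits. When $p_h,p'_h>0$, both $\tau_h$ and $\tau'_h$ are density matrices, and
\begin{equation}
G(h)\equiv\Tr\tau_h\tau'_h=\frac{\Tr X_hX_h^\dagger}{p_hp'_h}\in[0,1].
\label{eq:G}
\end{equation}
For the empty history, $G=\mu$.

Let $b_t$ be the mean outcome at position $t$ in the state $\rho$ conditioned on the outcomes $x_1,\dots,x_{t-1}$, so that $p_h=\prod_t(1+x_tb_t)/2$. We call $b_t$ the \emph{polarization}. For $t\in I_j$ it depends on $y$ only through $h_{j-1}$.

Given $\vl\in[1-3\delta,1]^K$, we generate a random history one position at a time. For $t\in I_j$, draw fresh uniform signs $\xi_t,\xi'_t$ with $\E\xi_t\xi'_t=\lambda_j$, and independent uniform numbers $U_t,U'_t\in[0,1]$. Put
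\begin{equation}
x_t=\begin{cases}\sgn b_t&U_t<|b_t|,\\ \xi_t&\text{otherwise,}\end{cases}\qquad
y_t=\begin{cases}\sgn b'_t&U'_t<|b'_t|,\\ \xi'_t&\text{otherwise.}\end{cases}
\label{eq:chain}\end{equation}
We write $\pi_\vl$ for the distribution of the final history. The conditional mean of $x_t$ is $b_t$. Hence, given $h_{j-1}$, the stage-$j$ part of $x$ follows the Born rule for the state conditioned on $\Pi_{h_{j-1}}$, and likewise for $y$. We call this the \emph{Born property}. Applying it stage by stage gives
\begin{equation}
\pi_\vl(h)\le\min(p_h,p'_h),\qquad\E_{\pi_\vl}[2^{-k}/p_h]\le1,\qquad\E_{\pi_\vl}[2^{-k}/p'_h]\le1.
\label{eq:born}
\end{equation}

\subsection{Extrapolation}

Fix $h_{j-1}$, and consider $\phi(\lambda)=\E[G(h_j)\mid h_{j-1}]$ as a function of $\lambda=\lambda_j$. The matrix $\tau_{h_j}$ depends only on the unprimed random variables of stage $j$. Averaging it over the $U_t$ gives a density matrix $V(\xi)$, where $\xi\in\{\pm1\}^\ell$. Similarly, $\tau'_{h_j}$ gives $V'(\xi')$. Expanding $V(\xi)=\sum_{S\subseteq I_j}V_S\prod_{t\in S}\xi_t$, we find
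\begin{equation}
\phi(\lambda)=\E\Tr V(\xi)V'(\xi')=\sum_S\lambda^{|S|}\Tr V_SV'_S.
\end{equation}
The Born property gives $V_\emptyset=\tau_{h_{j-1}}$ and $V'_\emptyset=\tau'_{h_{j-1}}$, so $\phi(0)=G(h_{j-1})$. By Parseval's identity, $\sum_S\Tr V_S^2=\E\Tr V^2\le1$, and the same holds for $V'$. The Cauchy--Schwarz inequality then shows that $|\phi|\le1$ on the whole complex unit disc.

Such a function can be continued from $\lambda\approx1$ to $\lambda=0$ at a cost that does not depend on $\ell$. For each integer $D\ge1$, Appendix~\ref{app:extrap} gives nodes $\lambda^{(0)},\dots,\lambda^{(D)}\in[1-3\delta,1]$ and real coefficients $c^{(i)}$, independent of $\phi$, with
\begin{equation}
\Big|\phi(0)-\sum_ic^{(i)}\phi(\lambda^{(i)})\Big|\le\delta^{-1}e^{-\delta D},\qquad\sum_i|c^{(i)}|\le11^D.
\label{eq:extrap}
\end{equation}

We apply this in stage $j$ with $D=D_j=D_0L^j$, where $L=\lceil6/\delta\rceil$ and the integer $D_0\ge1$ is chosen later. Let $\vl$ range over all choices of one node per stage, and let $c_\vl$ be the product of their coefficients. The error made in stage $j$ is multiplied by the coefficients of the earlier stages. Since $\sum_{1\le i<j}D_i\le2D_j/L\le\delta D_j/3$, it contributes at most
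\[
11^{\delta D_j/3}\,\delta^{-1}e^{-\delta D_j}\le\delta^{-1}e^{-\delta D_j/5}\le\delta^{-1}e^{-D_0}.
\]
Summing over the stages,
\begin{equation}
\Big|\mu-\sum_\vl c_\vl\,\E_{\pi_\vl}G\Big|\le K\delta^{-1}e^{-D_0},\qquad
A\equiv\sum_\vl|c_\vl|\le e^{5D_0L^K}.
\label{eq:mupairs}
\end{equation}

\section{Choosing the Rotations}\label{sec:axes}

By Eq.~\eqref{eq:chain}, $x$ and $y$ nearly coincide if the polarizations are mostly small. We now choose axes for which this holds. Because Eq.~\eqref{eq:mupairs} amplifies errors by $A$, we need it to hold with exponentially small failure probability.

\subsection{Calibration}

Call a history \emph{close} if $x$ and $y$ differ in at most $\gamma k$ positions. A \emph{batch} consists of $n_0=\lceil2^kR^4\rceil$ copies. For each history and each unused qubit we maintain two vectors $u_{h,q},u'_{h,q}\in\mathbb R^3$, which vanish for the empty history. For $j=1,\dots,K$ we do the following.
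\begin{enumerate}
\item For each $h$ of depth $j-1$ and each unused $q$, choose, by a fixed rule, a unit vector $e_{h,q}$ perpendicular to both $u_{h,q}$ and $u'_{h,q}$.
\item For each set $T\subseteq\{1,\dots,(j-1)\ell\}$ with $|T|\le\gamma k$, measure an $x$-batch. Each copy is read through stages $1,\dots,j-1$. Its outcomes are taken as $x$, and $y$ is obtained by flipping $x$ on $T$, which determines the axes of each next stage. When the copy arrives at a history $h$ of depth $j-1$, \emph{all} unused qubits are read along $e_{h,q}$. Measure a $y$-batch in the same way, with the roles of $x$ and $y$ exchanged.
\item Only now, draw the qubits $q_t$, $t\in I_j$, uniformly and without replacement from the unused ones.
\item Consider a history $h=(x,y)$ of depth $j$, a position $t\in I_j$ and a qubit $q\notin\{q_1,\dots,q_{t-1}\}$. In the $x$-batch belonging to $h_{j-1}$, select the copies with outcomes $x_1,\dots,x_{t-1}$ on $q_1,\dots,q_{t-1}$. Let $\tilde b_t(q)$ be their mean outcome on $q$. If $h_{j-1}$ is not close, or no copy is selected, put $\tilde b_t(q)=0$. For every $q$ that is still unused after stage $j$, set
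\begin{equation}
v_{j,q}=\frac1\ell\sum_{t\in I_j}\tilde b_t(q),\qquad u_{h,q}=u_{h_{j-1},q}+v_{j,q}\,e_{h_{j-1},q}.
\label{eq:update}
\end{equation}
Define the primed quantities from $y$ and the $y$-batch in the same way.
\end{enumerate}
We abbreviate $\tilde b_t=\tilde b_t(q_t)$. Each increment in Eq.~\eqref{eq:update} is perpendicular to the current vector. For a history of depth $K$ and $q\in B$, we therefore have
\begin{equation}
|u_{h,q}|^2=\sum_{j=1}^Kv_{j,q}^2.
\label{eq:pyth}
\end{equation}

There are at most $2^{H_2(\gamma)k}\le R$ sets $T$ per stage, so calibration takes at most $2KR$ batches. Put $p_*=2^{-k}/R$. By Bernstein's inequality, the frequency $\tilde P$ in one batch of an event of probability $P$ satisfies
\begin{equation}
|\tilde P-P|\le\max(P,p_*)/R
\label{eq:freq}
\end{equation}
except with probability $2e^{-R/3}$. Let $\mathcal E$ be the event that Eq.~\eqref{eq:freq} holds in every batch of every stage $j$, for every outcome string on $q_1,\dots,q_t$ with $t\le j\ell$. These are $2^{O(N)}$ conditions, so $\mathcal E$ fails with probability at most $e^{-N}$.

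Suppose that $\mathcal E$ holds, that $t\in I_j$ with $h_{j-1}$ close, and that the outcomes $x_1,\dots,x_{t-1}$ have probability $P\ge p_*$. Let $P_\pm$ be the probabilities of their two continuations. Then $b_tP=P_+-P_-$ and $\tilde b_t\tilde P=\tilde P_+-\tilde P_-$, and each of the three frequencies has error at most $P/R$. Hence
\begin{equation}
|\tilde b_t-b_t|\le3/R.
\label{eq:bacc}
\end{equation}

\subsection{Accumulated Polarization}

Fix $\vl$. Probabilities now refer jointly to the random order, the calibration data, and a history $h$ then drawn from $\pi_\vl$. We score a prediction $\beta$ of an outcome $s$ by
\begin{equation}
g(\beta,s)=2\beta s-\beta^2=s^2-(s-\beta)^2.
\end{equation}
On $[-1,1]^2$ the score lies in $[-3,1]$. It is concave in $\beta$ and affine in $s$. We will prove
\begin{equation}
\Pr\Big[\sum_{t=1}^kg(\tilde b_t,b_t)>2\ell\Big]\le Ke^{-\ell/(72K^2)},
\label{eq:drift}
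\end{equation}
and the same proof applies to the primed quantities. The reason is that any polarization seen in a stage is also present in the tail. The contributions of different stages add in quadrature, and must all fit inside the Bloch ball.

Let $a_q$ be the Bloch vector of $q\in B$ in the state conditioned on the final projector $\Pi_h$. For each stage, define
\begin{equation}
\Gamma_j=\frac1\ell\sum_{t\in I_j}g(\tilde b_t,b_t),\qquad
\bar\Gamma_j=\av_{q\in B}g(v_{j,q},\,e_{h_{j-1},q}\cdot a_q).
\end{equation}
Equations \eqref{eq:update} and \eqref{eq:pyth} give
\begin{equation}
\sum_j\bar\Gamma_j=\av_{q\in B}\big(2u_{h,q}\cdot a_q-|u_{h,q}|^2\big)\le\av_{q\in B}|a_q|^2\le1.
\label{eq:ball}
\end{equation}
It remains to compare $\Gamma_j$ with $\bar\Gamma_j$.

Fix $j$, and condition on the calibration data of stages $1,\dots,j$, on $q_1,\dots,q_{(j-1)\ell}$, and on $h_{j-1}$. By step 3, the unused qubits are still in uniformly random order. As a device for the proof, once $h$ has been drawn, read the tail along the axes $e_{h_{j-1},q}$ in the state conditioned on $\Pi_h$. Call the outcomes $s_q$, and also put $s_{q_t}=x_t$ for $t\in I_j$.

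For a fixed order, fixed data from all stages, and any projector $O$ on the tail, the Born property makes $\Tr(\rho\Pi_{h_i}O)/p_{h_i}$ a martingale in $i$. Thus the stages after $j$ do not change the distribution of the tail outcomes. It follows that the order and the $s_q$ just defined have the same joint distribution as in the following classical model. A string $s$ is drawn by reading all unused qubits along $e_{h_{j-1},q}$ in the state conditioned on $\Pi_{h_{j-1}}$, and its entries are revealed in an independent random order.

In this model, $\tilde b_t(q)$ depends only on $q$ and on the entries revealed before position $t$. Define
\begin{equation}
\begin{aligned}
W_1&=\frac1\ell\sum_{t\in I_j}g(\tilde b_t(q_t),s_{q_t}),\qquad&
W_2&=\frac1\ell\sum_{t\in I_j}\ \av_{q\notin\{q_1,\dots,q_{t-1}\}}g(\tilde b_t(q),s_q),\\
W_3&=\frac1\ell\sum_{t\in I_j}\av_{q\in B}g(\tilde b_t(q),s_q),&
W_4&=\av_{q\in B}g(v_{j,q},s_q).
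\end{aligned}
\end{equation}
Concavity gives $W_3\le W_4$. Each of the following three differences $\Delta$ satisfies $\E e^{\nu\Delta}\le e^{2\nu^2/\ell}$ for all $\nu>0$.
\begin{itemize}
\item $\Gamma_j-W_1$. Reveal the order first, and then the outcomes one at a time. The conditional mean of $s_{q_t}$ is $b_t$, so this is a sum of $\ell$ martingale differences. Each lies in an interval of length $4/\ell$, and Hoeffding's lemma gives the bound.
\item $W_1-W_2$. Reveal $s$ first, and then the order one position at a time. Since $q_t$ is uniform among the remaining qubits, this is again a sum of $\ell$ such martingale differences.
\item $W_2-W_3$. For each $t$, given $s$ and $q_1,\dots,q_{t-1}$, the tail is a uniform $m$-element subset of the remaining qubits. Exponential moments for sampling without replacement are at most those for sampling with replacement \cite[Theorem 4]{Hoeffding}. The difference of the two averages at position $t$ thus has exponential moment at most $e^{2\nu^2/m}\le e^{2\nu^2/\ell}$. Convexity of the exponential extends this to the average over $t$.
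\end{itemize}
By H\"older's inequality, $\E e^{\nu(\Gamma_j-W_4)}\le e^{18\nu^2/\ell}$.

This bound involves only the order and the outcomes in stage $j$ and in the tail, so it also holds in the original process. There, given the order, all calibration data and $h$, the value of $\Gamma_j$ is fixed and the mean of $W_4$ is $\bar\Gamma_j$. Jensen's inequality gives $\E e^{\nu(\Gamma_j-\bar\Gamma_j)}\le e^{18\nu^2/\ell}$. Taking $\nu=\ell/(36K)$,
\begin{equation}
\Pr[\Gamma_j>\bar\Gamma_j+1/K]\le e^{-\ell/(72K^2)}.
\end{equation}
A union bound over $j$ and Eq.~\eqref{eq:ball} prove Eq.~\eqref{eq:drift}.

\subsection{Typical Histories}

The \emph{template} of a depth-$K$ history is $\theta=(x-y)/2\in\{0,\pm1\}^k$. Close histories have at most $\sum_{i\le\gamma k}\binom ki2^i\le R$ different templates.

Each template defines a \emph{sorting measurement} in $K$ rounds. Where $\theta_t=0$, we read $q_t$ and record the outcome as both $x_t$ and $y_t$. Where $\theta_t\ne0$, we leave $q_t$ unread and record $x_t=\theta_t$, $y_t=-\theta_t$. The record always determines the axes of the next stage. Let $r_h$ be the probability that a copy is sorted into $h$ under the template of $h$. The sorting projector for $h$ dominates $\Pi_h$ and $\Pi'_h$, and the $r_h$ of one template sum to one. Hence
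\begin{equation}
r_h\ge\max(p_h,p'_h),\qquad\sum_{h\ {\rm close}}r_h\le R.
\label{eq:r}
\end{equation}

Call $h$ \emph{typical} if it is close, $p_h,p'_h\ge4p_*$, and $r_h\le2^{-k}R^3$. To show that most histories are typical, let $J$ be the set of positions in those stages $j$ for which $h_{j-1}$ is close. Let $d_t$ be the indicator of $x_t\ne y_t$. By Eq.~\eqref{eq:chain}, its conditional mean given the past is at most $\kappa_t=|b_t|+|b'_t|+3\delta/2$. We exclude three events.
\begin{enumerate}
\item $\min(p_h,p'_h)<4p_*$. By Eq.~\eqref{eq:born} and Markov's inequality, this has probability at most $8/R$.
\item The event in Eq.~\eqref{eq:drift}, or its primed version.
\item $\sum_{t\in J}(d_t-2\kappa_t)>\delta k$. Whether $t\in J$ is determined by the past, and $e^{d_t}$ has conditional mean at most $e^{2\kappa_t}$. The exponential of the sum thus has mean at most one, and this event has probability at most $e^{-\delta k}$.
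\end{enumerate}

Suppose that none of these occurs and that $\mathcal E$ holds. For $t\notin J$ we have $\tilde b_t=0$, so the score vanishes. For $t\in J$, Eq.~\eqref{eq:bacc} gives $g(\tilde b_t,b_t)\ge b_t^2-9/R^2$. Therefore $\sum_{t\in J}b_t^2\le2\ell+9k/R^2\le3\ell$, and
\begin{equation}
\sum_{t\in J}|b_t|\le\sqrt{3\ell k}=\sqrt3\,\delta k.
\label{eq:sumb}
\end{equation}
The same holds for $b'_t$, so
\[
\sum_{t\in J}d_t\le(4\sqrt3+4)\delta k\le\gamma k.
\]
By induction on the stage, every $h_j$ is then close and $J$ contains all $k$ positions. Equation~\eqref{eq:sumb} now also gives $p_h\le2^{-k}e^{\sqrt3\delta k}\le2^{-k}R$.

Finally, by Eq.~\eqref{eq:r}, at most $2^k/R^2$ close histories have $r_h>2^{-k}R^3$. By Eq.~\eqref{eq:born}, those among them with $p_h\le2^{-k}R$ have total probability at most $1/R$. Altogether,
\begin{equation}
\Pr[\mathcal E\text{ holds and }h\text{ is not typical}]\le9/R+2Ke^{-\ell/(72K^2)}+e^{-\delta k}\le e^{-c_0N}.
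\label{eq:typical}
\end{equation}
Here $c_0>0$ depends on neither $\vl$ nor $\rho$. We take it small enough that also $k/R\le e^{-c_0N}$.

\section{Purity with Feed-forward Rotations}\label{sec:purity}

We now set $D_0=\lfloor c_0N/(10L^K)\rfloor$ in Eq.~\eqref{eq:mupairs}, so that
\begin{equation}
A\le e^{c_0N/2}\le R.
\label{eq:A}
\end{equation}

After calibration, we apply the sorting measurement to one batch for each template of a close history. Let $\tilde r_h$ be the fraction of that batch sorted into $h$. Let $\tilde p_h$ and $\tilde p'_h$ be the frequencies of $x$ and $y$ in the stage-$K$ calibration batches belonging to $h_{K-1}$. We retain the histories in
\begin{equation}
\mathcal H=\big\{h\text{ close}:\ \tilde p_h,\tilde p'_h,\tilde r_h\ge2p_*,\quad\tilde r_h\le2\cdot2^{-k}R^3\big\}.
\end{equation}
Let $\mathcal E'$ be the event that $\mathcal E$ holds and that every $\tilde r_h$ satisfies Eq.~\eqref{eq:freq}. It fails with probability at most $2e^{-N}$. On $\mathcal E'$, every typical history is retained. Moreover, for every retained history, $p_h$, $p'_h$ and $r_h$ are at least $p_*$ and are estimated with relative error at most $1/R$.

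Each retained history receives at least $2p_*n_0\ge2$ copies, and we use the first two. Their unread qubits are measured in one last round, immediately after sorting.
\begin{itemize}
\item At each position with $x_t\ne y_t$, write $\ket{y_t}\bra{x_t}=(S_1+iS_2)/2$, where $S_1$ and $S_2$ are spin observables. Read one of the two at random. Record the outcome for $S_1$, or $i$ times the outcome for $S_2$. Let $\chi$ be the product of these records, so that $|\chi|=1$.
\item Read the tail along uniformly random Pauli axes, with outcome $s$. These axes are shared by the two copies, and are drawn independently for each history.
\end{itemize}
For a copy sorted into $h$, the mean of $\chi$ times the indicator of a given $s$ is $\bra sX_h\ket s/r_h$. By Eq.~\eqref{eq:swap}, the statistic $Y_h={\rm Re}\,[\chi_1\chi_2^*f(s_1,s_2)]$ of the two copies satisfies
\begin{equation}
\E Y_h=\frac{\Tr X_hX_h^\dagger}{r_h^2},\qquad\E Y_h^2\le3^m.
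\label{eq:Y}
\end{equation}
These means are conditional on the order and on the calibration and sorting outcomes. Under this conditioning, the $Y_h$ are independent.

Let $\tilde\pi_\vl$ be the distribution generated by Eq.~\eqref{eq:chain} with the measured polarizations $\tilde b_t,\tilde b'_t$ in place of the true ones. It can be computed from the data. Our estimate $\tilde\mu$ is the point of $[0,1]$ nearest to
\begin{equation}
Z=\sum_{h\in\mathcal H}\omega(h)\,\frac{\tilde r_h^2}{\tilde p_h\tilde p'_h}\,Y_h,\qquad
\omega(h)=\sum_\vl c_\vl\,\tilde\pi_\vl(h).
\label{eq:Z}
\end{equation}
We bound the conditional variance and the conditional mean $\bar Z$ of $Z$ on $\mathcal E'$.

\emph{Statistical deviation.} As in Eq.~\eqref{eq:born}, $\tilde\pi_\vl(h)\le\prod_t(1+x_t\tilde b_t)/2$. Within each stage, this product telescopes to a ratio of two frequencies in one batch. For $h\in\mathcal H$ both have relative error at most $1/R$, so
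\[
\tilde\pi_\vl(h)\le\Big(\frac{R+1}{R-1}\Big)^Kp_h\le2r_h\le8\cdot2^{-k}R^3.
\]
Thus $|\omega(h)|\le8A\,2^{-k}R^3$ on $\mathcal H$, while $\sum_h|\omega(h)|\le A$. The definition of $\mathcal H$ gives $\tilde r_h^2/(\tilde p_h\tilde p'_h)\le R^8$. Using Eqs.~\eqref{eq:Y}, \eqref{eq:A} and \eqref{eq:R},
\begin{equation}
{\rm Var}\,Z\le R^{16}\,3^m\sum_{h\in\mathcal H}\omega(h)^2\le8A^2R^{19}\,\frac{3^m}{2^k}\le\frac8R.
\label{eq:var}
\end{equation}

\emph{Systematic deviation.} By Eqs.~\eqref{eq:G} and \eqref{eq:Y}, the mean of $\tilde r_h^2Y_h/(\tilde p_h\tilde p'_h)$ is $G(h)+O(1/R)$ for $h\in\mathcal H$. Hence
\[
\bar Z=\sum_\vl c_\vl\,\E_{\tilde\pi_\vl}[G1_{\mathcal H}]+O(A/R).
\]
To compare $\tilde\pi_\vl$ with $\pi_\vl$, run the two versions of Eq.~\eqref{eq:chain} with the same $\xi,\xi',U,U'$. If they agree before position $t$, they separate there with probability at most $|\tilde b_t-b_t|+|\tilde b'_t-b'_t|$. When the common part extends to a retained history, Eq.~\eqref{eq:bacc} bounds this by $6/R$. When it does not, both versions end outside $\mathcal H$. The two means of $G1_{\mathcal H}$ therefore differ by at most $6k/R$. Since $\mathcal H$ contains all typical histories,
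\begin{equation}
\Big|\bar Z-\sum_\vl c_\vl\,\E_{\pi_\vl}G\Big|\le O(Ak/R)+\sum_\vl|c_\vl|\,\pi_\vl(h\text{ is not typical}).
\label{eq:sys}
\end{equation}

We average Eq.~\eqref{eq:sys} over the order and the data using Eq.~\eqref{eq:typical}, and combine it with Eqs.~\eqref{eq:mupairs} and \eqref{eq:var}. As $|\tilde\mu-\mu|\le\min(1,|Z-\mu|)$, we obtain
\begin{equation}
\E(\tilde\mu-\mu)^2\le\E|\tilde\mu-\mu|\le2e^{-N}+K\delta^{-1}e^{-D_0}+O(Ae^{-c_0N})+\sqrt{8/R}.
\end{equation}
By Eq.~\eqref{eq:A} and the choice of $D_0$, every term is exponentially small in $N$.

Calibration and sorting together take at most $(2K+1)R$ batches. By Eq.~\eqref{eq:R},
\begin{equation}
\Ntot=O(2^kR^5)=O\big(2^{(\alpha+\eta/2+5\eta/22)N}\big)\le2^{(\alpha+\eta)N}.
\end{equation}
No copy is read in more than $K+1$ rounds. This completes the proof of the theorem. \hfill$\square$

\medskip
Two extensions follow directly. First, any root-mean-square error $\varepsilon\in(0,1)$ can be reached with $O(2^{(\alpha+\eta)N}\varepsilon^{-C})$ copies, where $C$ depends only on $\eta$. If $\varepsilon^2\ge2^{-cN}$, the theorem applies. Otherwise $3^N$ is bounded by a fixed power of $1/\varepsilon$, and Eq.~\eqref{eq:swap} suffices.

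Second, the same rate holds for the overlap of two unknown states on separate devices that communicate classically. Indeed, $\Tr\rho_1\rho_2=2\Tr\bar\rho^{\,2}-(\Tr\rho_1^2+\Tr\rho_2^2)/2$ for $\bar\rho=(\rho_1+\rho_2)/2$, and a copy of $\bar\rho$ is measured by picking one of the devices at random.

\section{Unbiased Estimators}\label{sec:unbiased}

We now show that the bias cannot be removed. The factor $10^N$ below has the same origin as in the lower bound for mixedness testing \cite{ADLYmix}.

Consider any protocol in the model of Sec.~\ref{sec:pairs} that uses $\Ntot$ copies, with any number of rounds, and whose output $Z$ has mean $\mu$ for every state. We may assume that all qubits are read and that all random choices are drawn in advance. Given the past, copy $i$ is then measured in an orthonormal basis of product states. Let $\ket{\psi_i}$ be its outcome. For a Pauli string $P\ne1$ of weight $|P|$, put $z_{iP}=\bra{\psi_i}P\ket{\psi_i}$.

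Let $\E_0$ refer to the maximally mixed state. The state $2^{-N}(1+\beta P)$ has purity $2^{-N}(1+\beta^2)$, and the likelihood ratio of its data is $\prod_i(1+\beta z_{iP})$. Comparing the coefficients of $\beta^2$ in the mean of $Z$ gives $\E_0[Z\sum_{i<j}z_{iP}z_{jP}]=2^{-N}$. Therefore
\begin{equation}
\E_0[Z\Lambda]=2^{-N}(10^N-1),\qquad\Lambda\equiv\sum_{P\ne1}3^{|P|}\sum_{i<j}z_{iP}z_{jP}.
\end{equation}

Under $\E_0$, the outcome $\ket{\psi_j}$ is uniform in its basis. Given the past, $z_{jP}$ thus has mean zero. For real $\beta_P$, the conditional second moment of $\sum_P\beta_Pz_{jP}$ is at most $2^{-N}\Tr(\sum_P\beta_PP)^2=\sum_P\beta_P^2$. In addition, $\sum_{P\ne1}9^{|P|}z_{iP}^2=10^N-1$ for every pure product state. Hence $\E_0\Lambda=0$, and orthogonality of martingale differences gives
\begin{equation}
\E_0\Lambda^2\le\sum_j\sum_{P\ne1}9^{|P|}\,\E_0\Big(\sum_{i<j}z_{iP}\Big)^2=\binom{\Ntot}{2}(10^N-1).
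\end{equation}
By the Cauchy--Schwarz inequality, the variance of $Z$ on the maximally mixed state is at least
\begin{equation}
\frac{2(10^N-1)}{4^N\Ntot^2}\ge\frac{(5/2)^N}{\Ntot^2}.
\end{equation}
The constant $7$ of Ref.~\cite{YT} can therefore not be brought below $5/2$ by any unbiased estimator. The number of copies in Eq.~\eqref{eq:main} corresponds to a constant arbitrarily close to $4^\alpha\approx2.34$.

\section{Discussion}

We have shown that single-qubit rotations with a constant number of feed-forward rounds measure the purity of any state from $1.53^N$ copies. In terms of the dimension $d=2^N$, this is $d^{0.614}$, compared with the lower bound $d^{1/2}$ that holds even with entangling gates. The gain over unbiased estimators comes from the positivity of $\rho$. It bounds the normalized coherence $G$, and so allows both extrapolation and the removal of atypical outcomes.

The result is asymptotic. We have not optimized the constants, and the proof gives a large $K$ and a very small $c$, so it does not establish an advantage at present system sizes. The protocol also needs mid-circuit readout, which that of Ref.~\cite{YT} does not.

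We do not know whether $\log_63$ is the optimal exponent. It arises from balancing the $2^k$ copies needed to learn the conditional polarizations against the variance $3^{N-k}$ of the tail. Approaching $d^{1/2}$ by this method would require balanced axes at depths where the same outcome string is rarely seen twice.

\appendix

\section{Extrapolation coefficients}\label{app:extrap}

We prove Eq.~\eqref{eq:extrap} for any polynomial $\phi$ with $|\phi|\le1$ on the closed unit disc. Put $w_*=1-\delta>1/2$. The map $M(w)=(w_*-w)/(1-w_*w)$ preserves the disc and has $M(w_*)=0$. Take
\begin{equation}
w_i=\frac{i}{2D},\qquad\lambda^{(i)}=M(w_i),\qquad c^{(i)}=\prod_{n\ne i}\frac{w_*-w_n}{w_i-w_n},\qquad i=0,\dots,D.
\end{equation}
The nodes lie in the stated interval, because $1-\lambda^{(i)}=\delta(1+w_i)/(1-w_*w_i)\in[0,3\delta]$. Since $|w_*-w_n|\le1$,
\begin{equation}
\sum_i|c^{(i)}|\le\sum_i\frac{(2D)^D}{i!\,(D-i)!}=\frac{(4D)^D}{D!}\le(4e)^D\le11^D.
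\end{equation}

The function $\psi=\phi\circ M$ is analytic on a neighborhood of the closed disc and bounded by one on the disc. The sum $\sum_ic^{(i)}\psi(w_i)$ is its Lagrange interpolant evaluated at $w_*$. By the residue theorem,
\begin{equation}
\phi(0)-\sum_ic^{(i)}\phi(\lambda^{(i)})=\frac1{2\pi{\rm i}}\oint_{|w|=1}\frac{\psi(w)}{w-w_*}\prod_{n=0}^D\frac{w_*-w_n}{w-w_n}\,dw.
\end{equation}
On the contour, $|w-w_*|\ge\delta$, and each factor of the product has modulus at most $(w_*-w_n)/(1-w_n)\le w_*$. The right-hand side thus has modulus at most $\delta^{-1}(1-\delta)^{D+1}\le\delta^{-1}e^{-\delta D}$.

\end{document}
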